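# Optimal Probing Designs for Adversary-Resilient Network Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

In network tomography, a server infers delays from end-to-end measurements sent by worker nodes, each of which probes one route. A recent online $\ell_1$ algorithm tolerates $m$ adversarial workers if the path-link matrix satisfies a nullspace condition. How to construct such matrices was left open. The obvious construction, which repeats a basis of $d$ routes, uses $(2m+1)d$ workers. We show that, on every directed network, the optimal number of workers is $\Theta(d+\kappa m)$, where $\kappa$ is the least number of routes that cover all links. The lower bound holds for every estimator, while the upper bound is attained by matrices that satisfy the nullspace condition. We also give a polynomial-time random-walk construction with $O(d+\kappa m+\kappa\ln\kappa)$ workers, and show that the limiting fraction of adversaries a network can tolerate is exactly $1/(2\kappa)$. The main tool is a duality inequality for the delay of a random route, whose constant does not depend on the network.

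## 1 Introduction

Network tomography estimates the internal delays of a network from delays measured along routes between monitors. The measurements come from different machines, arrive sporadically, and may be falsified. Building on Fawzi et al. [2014], Ganesh et al. [2023] gave a simple online algorithm for this setting. Thoppe et al. [2024] proved that its error after $n$ reports from $N$ workers is $O(\sqrt{N/n})$, with constants that depend on the observation matrix. Both results assume that this matrix satisfies a nullspace condition. Thoppe et al. found a suitable $7\times4$ matrix for one adversary by brute force, and posed the construction of such matrices in general as an open problem.

Roy et al. [2026] subsequently refined the rates, discussed structural assumptions that ensure the condition, and studied partial recovery when it fails. Halder et al. [2025] characterized the information that survives $m$ corruptions for a given matrix, and showed that computing it is NP-hard. These works leave open the question that a network manager faces first: which routes should be probed, and how many are needed?

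Three other lines of work are related. First, if the rows may be arbitrary vectors, then $O(d+m)$ Gaussian rows suffice for $\ell_1$ decoding [Candès and Tao, 2005, Dwork et al., 2007]. Such rows are not routes, and we show that this bound is usually unattainable in a network. Second, there are algorithms that select routes to identify link metrics [Ma et al., 2013], even under link failures [Tati et al., 2014], but they trust the reports that arrive. Third, graph-constrained sensing [Xu et al., 2011, Cheraghchi et al., 2012, Cai et al., 2013] uses walks to locate a few bad links. There the unknown vector is sparse, and the guarantees for random walks depend on the mixing time. Here the delays and the topology are both arbitrary.

Our contribution is to show that two graph parameters, the rank $d$ and the width $\kappa$, determine the answer on every directed network. A total of $\Theta(d+\kappa m)$ workers is necessary for any estimator and sufficient for the algorithm of Ganesh et al. (Section 2). Hence, once routes can be chosen, the nullspace condition costs only a constant factor more than identifiability. Moreover, $d/\kappa$ adversaries can be tolerated with the same order of workers as is needed without adversaries. To our knowledge, the best general bound previously available was the repetition bound $(2m+1)d$. Section 3 proves the result, and Section 4 evaluates it on several topologies.

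## 2 Setup, algorithm, and main result

**Setup**: A *network* is a finite directed multigraph $G=(\mathcal V,\mathcal L)$ with a source $s$ that has no incoming links and a sink $t\ne s$ that has no outgoing links. A *route* is a directed walk from $s$ to $t$. We assume that every node and link lies on a route. Several monitors are modeled by merging their sending ends into $s$ and their receiving ends into $t$. The vector $a_p\in\mathbb Z^{\mathcal L}$ counts how often route $p$ uses each link. If $G$ is acyclic, routes are simple paths and $a_p$ is the usual binary row of the path-link matrix.

A *design* is a list of routes $p_1,\dots,p_N$, with repetitions allowed. Let $X\in\mathbb R^{\mathcal L}$ be the random vector of link delays. When queried, an honest worker $i$ returns a fresh sample of $a_{p_i}^\top X$. A fixed but unknown set of at most $m$ workers return arbitrary values. The server wants to learn the mean delay $f^*(p):=a_p^\top\mathbb EX$ of every route, probed or not. This function belongs to the space

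$$\mathcal F:=\{\,p\mapsto a_p^\top x \;:\; x\in\mathbb R^{\mathcal L}\}.$$

The two parameters of interest are the following.

- The **rank** is $d:=\dim\mathcal F$. The vectors $a_p$ span the solutions of the flow conservation equations, so $d=|\mathcal L|-|\mathcal V|+2$.
- The **width** $\kappa$ is the least number of routes that together use every link. A basis of routes uses every link, so $\kappa\le d$.

A design is *$m$-identifying* if every nonzero $f\in\mathcal F$ satisfies $f(p_i)\neq0$ for at least $2m+1$ indices $i$. Every consistent estimator needs this property [Fawzi et al., 2014]. Indeed, if it fails for $f$, split the exceptional indices into two sets of size at most $m$. By corrupting one set or the other, the adversary makes two deterministic delay profiles that differ by $f$ produce identical reports.

A design is *$m$-robust* if

$$\sum_{i\in S}|f(p_i)|<\sum_{i\notin S}|f(p_i)|\qquad\text{for all } f\in\mathcal F\setminus\{0\} \text{ and } |S|\le m. \tag{1}$$

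Written in any basis of $\mathcal F$, this is the assumption $\mathcal A_2$ of Thoppe et al. [2024]. Taking $S$ to index the $m$ largest terms shows that a robust design is identifying. Let $N_0(m)$ and $N_1(m)$ be the least sizes of an $m$-identifying and an $m$-robust design, respectively.

**Algorithm**: Let $q$ be a positive unit $s$–$t$ flow on an acyclic network, and let $q_v$ be the flow through node $v$, so that $q_s=q_t=1$. The *$q$-walk* starts at $s$ and leaves each node $v$ by link $l$ with probability $q_l/q_v$. It uses link $l$ with probability $q_l$. Algorithm 1 computes a suitable flow and gives each worker an independent $q$-walk.

> **Algorithm 1: Construction of a robust design**
>
> **Input**: a network $G$ and the number of workers $N$.
>
> 1. If $G$ has cycles, replace it by the acyclic network $G'$ of Appendix B.
> 2. Find $\kappa$ routes that cover all links, by a minimum-flow computation. Let $q^0$ be the average of their vectors $a_p$, and set $q=q^0$.
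> 3. Give each link $l=(v,w)$ the length $\omega_l=1/q_l-1/q_v$, and find a longest route $p$. If its length exceeds $3d-1$, set
> $$q\leftarrow(1-\tau)q+\tau\,\frac{q^0+a_p}{2},\qquad \tau:=\frac1{4\kappa^2|\mathcal L|},$$
> and repeat this step.
> 4. Output $N$ independent $q$-walks, mapped back to $G$ if Step 1 was used.

Let $\mu$ be the law of one output route, and write $\|f\|_r:=(\mathbb E_\mu|f|^r)^{1/r}$. The support of $\mu$ spans all route vectors, so these are norms on $\mathcal F$.

**Main result**:

**Theorem 2.1.** *There is an absolute constant $C$ such that the following hold for every network and every integer $m\ge0$.*

1. *(Optimal size)*
$$\max\{d,\,(2m+1)\kappa\}\;\le\; N_0(m)\;\le\; N_1(m)\;\le\; C(d+\kappa m).$$
2. *(Construction) Algorithm 1 runs in time polynomial in $|\mathcal L|$ and $N$. If $\delta\in(0,1)$ and*
$$N\ge C\big(d+\kappa m+\kappa\ln(\kappa/\delta)\big),$$
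*then its output is $m$-robust with probability at least $1-\delta$.*
3. *(Tolerable fraction) $\displaystyle\lim_{m\to\infty} m/N_0(m)=1/(2\kappa)$.*

*The designs in parts 1 and 2 satisfy (1) with a fixed margin: for all $f\in\mathcal F$ and $|S|\le m$,*

$$\frac1N\sum_{i=1}^N|f(p_i)|\ge\frac12\|f\|_1\qquad\text{and}\qquad\frac1N\sum_{i\in S}|f(p_i)|\le\frac18\|f\|_1. \tag{2}$$

**Remark 2.2.** *For fixed $\delta$, part 2 has optimal order whenever $m\ge\ln\kappa$ or $d\ge\kappa\ln\kappa$. The term $\kappa\ln\kappa$ is unavoidable for IID routes, because covering $\kappa$ parallel links is the coupon collector problem. In the remaining range, our proof of part 1 uses a discretization theorem of Dai and Kosov [2026] and does not give an efficient algorithm. No other statement depends on that theorem.*

The margin in (2) removes the matrix-dependent constants from the convergence rate. Let $\varphi_1,\dots,\varphi_d$ be an orthonormal basis of $\mathcal F$ in $L^2(\mu)$, and put $b_i:=(\varphi_j(p_i))_{j\le d}$. Suppose $\mathbb E(a_p^\top X)^2\le\Delta^2$ for all $p$ in the support of $\mu$. Let $\mathcal X\subset\mathbb R^d$ be the ball of radius $\Delta$ about $0$.

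The algorithm of Ganesh et al. [2023] starts from $\theta_0=0$ and $y_0=0$. At step $k$, it picks a uniformly random worker $i$, receives a report $Y_{k+1}$, and sets

$$\begin{aligned}\theta_{k+1}&=\mathrm{Proj}_{\mathcal X}\big(\theta_k+\alpha\, b_i\,\mathrm{sign}(y_k(i)-b_i^\top\theta_k)\big),\\ y_{k+1}(j)&=y_k(j)+\tfrac1{k+1}\big[NY_{k+1}\mathbb 1\{j=i\}-y_k(j)\big],\qquad 1\le j\le N.\end{aligned}$$

**Corollary 2.3.** *Take a design in the support of $\mu$ that satisfies (2), and let $\alpha=\Delta/\sqrt{dn}$. Let $\hat f_n\in\mathcal F$ have coordinates $n^{-1}\sum_{k=1}^n\theta_k$. Then, against any $m$ adversaries,*

$$\mathbb E\|\hat f_n-f^*\|_1\le30\,\Delta\sqrt{N/n}.$$

*In particular, every network has a design with error $O\big(\Delta\sqrt{(d+\kappa m)/n}\big)$.*

## 3 Proof of our main result

We begin with the lower bound, which is short. We then state three lemmas and derive the remaining claims from them. The lemmas are proved in Appendix A.

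*Proof of the lower bound in part 1.* If $N<d$, some nonzero $f\in\mathcal F$ vanishes on the whole design. Hence $N_0(m)\ge d$.

Next, write $l\preceq l'$ if $l=l'$ or some route uses $l$ and later $l'$. Since walks can be spliced, this is a preorder, and the links of any chain lie on a single route. Dilworth's theorem [1950] says that the least number of chains covering a finite poset equals the size of its largest antichain. Applied to the equivalence classes of $\preceq$, it gives $\kappa$ links, no two of which lie on a common route. For each such link $l$, the function $p\mapsto a_p(l)$ is a nonzero element of $\mathcal F$. So at least $2m+1$ workers must use $l$, and these $\kappa$ groups of workers are disjoint. □

In proving the rest of Theorem 2.1, we assume that $G$ is acyclic. Appendix B removes this assumption. Let $P\sim\mu$. We write $\mathbb E[\,\cdot\mid l]$ and $\mathbb E[\,\cdot\mid v]$ for conditioning on $P$ using link $l$ and visiting node $v$.

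The first lemma says that no link is rare and no route has large leverage.

**Lemma 3.1.** *Step 3 of Algorithm 1 makes at most $8\kappa^2|\mathcal L|^2\ln\kappa$ updates. When it stops, $q_l\ge1/(2\kappa)$ for every link $l$, and $f(p)^2\le3d\,\|f\|_2^2$ for every route $p$ and every $f\in\mathcal F$.*

The main difficulty is cancellation. The vector $x$ defining $f\in\mathcal F$ has arbitrary signs, so $|f|$ might be concentrated on a tiny set of routes even though every link is used often. An adversary holding those routes would violate (1). The next lemma, which is the key step, rules this out. Define

$$\|g\|_*:=\max_{l\in\mathcal L}\big(\mathbb E[g^2\mid l]\big)^{1/2}.$$

**Lemma 3.2 (Duality).** *For the walk of any positive unit flow on any acyclic network, and all $f,g\in\mathcal F$,*

$$|\mathbb E[fg]|\le20\,\|f\|_1\|g\|_*.$$

By Lemma 3.1, $\|f\|_*^2\le2\kappa\|f\|_2^2$. Taking $g=f$ in Lemma 3.2 therefore gives

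$$\|f\|_2^2\le800\,\kappa\,\|f\|_1^2\qquad\text{for all } f\in\mathcal F. \tag{3}$$

For a series of pairs of parallel links, (3) is Khintchine's inequality, up to the constant. What matters here is that it holds for every topology, whatever the lengths of the routes.

Lemma 3.2 also reduces a supremum over the unit ball of $\|\cdot\|_1$ to a maximum over links, which the third lemma controls. Let $k_p:=\sum_j\varphi_j(p)\varphi_j\in\mathcal F$. Then $\mathbb E[k_pf]=f(p)$ for all $f\in\mathcal F$, and $\|k_p\|_2^2\le3d$ by Lemma 3.1.

**Lemma 3.3.** *Let $R:=\sum_{i=1}^N\varepsilon_ik_{P_i}$, where the routes $P_i\sim\mu$ and the uniform signs $\varepsilon_i$ are all independent. For $0<\eta\le1/4$ and $y\ge0$,*

$$\mathbb P\Big(\|R\|_*>7\eta N+\frac{2d+2\kappa y}{\eta}\Big)\le3d\,e^{-y}.$$

*Proof of part 2.* The running time follows from Lemma 3.1, since longest paths in an acyclic graph are found by dynamic programming. We prove (2), which implies (1).

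Let $\chi$ be 1-Lipschitz with $\chi(0)=0$, and put

$$Z_\chi:=\sup_{f\in\mathcal F,\ \|f\|_1\le1}\Big|\sum_{i=1}^N\big(\chi(f(P_i))-\mathbb E\chi(f)\big)\Big|.$$

Let $\Phi:\mathbb R_+\to\mathbb R_+$ be convex and nondecreasing. Symmetrization and the contraction principle [Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12] each cost a factor 2, and give the first inequality in

$$\mathbb E\Phi(Z_\chi)\le\mathbb E\Phi\Big(4\sup_{\|f\|_1\le1}\Big|\sum_i\varepsilon_if(P_i)\Big|\Big)\le\mathbb E\Phi(80\|R\|_*). \tag{4}$$

The second inequality is Lemma 3.2, because $\sum_i\varepsilon_if(P_i)=\mathbb E_\mu[fR]$.

Set $\gamma=1/24$, $\eta=\gamma/2240$, and $y_0=\ln(3d/\delta)\ge1$. Since $\kappa y_0\le\kappa\ln(\kappa/\delta)+3d$, a large enough $C$ ensures

$$80(2d+2\kappa y_0)/\eta\le\gamma N/4.$$

In particular, $160\kappa/\eta\le\gamma N/4$. Also $80\cdot7\eta N=\gamma N/4$. Lemma 3.3, applied at $y_0+y$, now gives

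$$\mathbb P\big(80\|R\|_*>\gamma N/2+y\gamma N/4\big)\le\delta e^{-y}\qquad(y\ge0).$$

Take $\Phi(z)=(z-\gamma N/2)_+$ in (4). Then $\mathbb E\Phi(Z_\chi)\le\delta\gamma N/4$, so $\mathbb P(Z_\chi>\gamma N)\le\delta/2$ by Markov's inequality.

We apply this to $\chi_1(z)=|z|$ and $\chi_2(z)=(|z|-4800\kappa)_+$. With probability at least $1-\delta$, both suprema are at most $\gamma N$. On this event, let $\|f\|_1=1$. The bound for $\chi_1$ gives the first inequality in (2). Since $(|z|-c)_+\le z^2/(4c)$ for $c>0$, (3) gives $\mathbb E\chi_2(f)\le1/24$. Therefore

$$\frac1N\sum_{i\in S}|f(P_i)|\le\frac{4800\kappa m}N+\frac1N\sum_{i=1}^N\chi_2(f(P_i))\le\frac{4800\kappa m}{N}+\frac1{12}.$$

This is at most $1/8$ when $C$ is large enough. □

*Proof of the upper bound in part 1.* We use the following case of Dai and Kosov [2026, Theorem 1.1].

> There is an absolute constant $C_0$ with the following property. Suppose a $d$-dimensional space of functions on a probability space satisfies $\sup|f|\le\sqrt{3d}\,\|f\|_2$. Then there are $M\le C_0d$ points $\xi_1,\dots,\xi_M$, with repetitions allowed, such that
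> $$\tfrac12\|f\|_r^r\le\frac1M\sum_{j=1}^M|f(\xi_j)|^r\le\tfrac32\|f\|_r^r$$
> for all $f$ in the space and all $r\in[1,2]$.

By Lemma 3.1, this applies to $\mathcal F$. Repeat the resulting list of routes until its length $N$ is at least $76800\kappa m$. Then $N\le C_0d+76800\kappa m$. The case $r=1$ is the first inequality in (2). The Cauchy–Schwarz inequality, the case $r=2$, and (3) give

$$\frac1N\sum_{i\in S}|f(p_i)|\le\sqrt{\frac{3m}{2N}}\,\|f\|_2\le\sqrt{\frac{1200\kappa m}{N}}\,\|f\|_1\le\frac18\|f\|_1.\qquad\square$$

*Proof of part 3.* We claim that the $q^0$-walk $P^0$ satisfies

$$\mathbb P\big(f(P^0)\neq0\big)\ge1/\kappa\qquad\text{for every nonzero } f\in\mathcal F. \tag{5}$$

Write $f(p)=a_p^\top x$. Call a node *flat* if all paths from it to $t$ have the same $x$-length. If $s$ is flat, then $f$ is a nonzero constant and (5) holds.

Otherwise, let $v$ be the last non-flat node in a topological order. The $x$-length accumulated after $v$ is determined by the link taken at $v$, and two outgoing links $l,l'$ give different values. Whatever the route before $v$, at least one of these two choices makes $f$ nonzero. The probability in (5) is therefore at least $\min\{q^0_l,q^0_{l'}\}\ge1/\kappa$.

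The law of $P^0$ has rational probabilities, so it is the uniform law on some list of $M$ routes, where $M$ does not depend on $m$. By (5), repeating this list $\lceil(2m+1)\kappa/M\rceil$ times gives an $m$-identifying design. Hence $(2m+1)\kappa\le N_0(m)\le(2m+1)\kappa+M$. □

*Proof of Corollary 2.3.* We follow the argument of Thoppe et al. [2024], using (2) in place of their matrix constants. Let $\theta^*$ be the coordinate vector of $f^*$. It lies in $\mathcal X$ because $\|f^*\|_2\le\Delta$. Let $r_k\in\mathcal F$ have coordinates $\theta_k-\theta^*$, and put $\xi_k(i)=y_k(i)-f^*(p_i)$.

For an honest worker, $y_k(i)$ is an average of $k$ IID terms with mean $f^*(p_i)$ and second moment at most $N\Delta^2$. So $\mathbb E|\xi_k(i)|\le\Delta\sqrt{N/k}$.

The sign in the update equals $-\mathrm{sign}(r_k(p_i)-\xi_k(i))$. We use $r\,\mathrm{sign}(r-\xi)\ge|r|-2|\xi|$ for honest workers and $r\,\mathrm{sign}(r-\xi)\ge-|r|$ for the others. Together with (2) and $\|b_i\|^2\le3d$, this gives, for $k\ge1$,

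$$\mathbb E\|\theta_{k+1}-\theta^*\|^2\le\mathbb E\|\theta_k-\theta^*\|^2-\frac\alpha2\,\mathbb E\|r_k\|_1+4\alpha\Delta\sqrt{N/k}+3d\alpha^2.$$

Summing over $k=1,\dots,n$ and using $\|\theta_1-\theta^*\|\le2\Delta$, we get

$$\frac1n\sum_{k=1}^n\mathbb E\|r_k\|_1\le14\Delta\sqrt{d/n}+16\Delta\sqrt{N/n}.$$

The claim follows from convexity and $N\ge d$. □

## 4 Illustrations

We evaluate Theorem 2.1 on three families of networks.

**Stages of parallel links.** Take $h$ consecutive stages, each with $k\ge2$ parallel links. Then $d=h(k-1)+1$ and $\kappa=k$, so the optimal size is $\Theta(k(h+m))$. Repetition uses $\Theta(khm)$ workers. It is optimal for one stage, but loses a factor of order $h$ when $m\ge h$.

**Grids.** Take a $k\times k$ grid with links directed right and down, and with $s$ and $t$ at opposite corners. Then $d=(k-1)^2+1$ and $\kappa=2(k-1)$, so the optimal size is $\Theta(k^2+km)$. Thus $O(k^2)$ simple paths tolerate $k$ adversaries, whereas repetition needs $\Theta(k^3)$. The choice of flow matters here: a uniformly random route visits each of the other two corners with probability only $1/\binom{2k-2}{k-1}$.

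**Undirected backbones.** Attach $h$ monitors to a connected undirected backbone, each by one access link. Let $\ell$ be the total number of links. Suppose that delays are symmetric and that probes may retrace links. Then every individual link delay is determined by route delays, since a probe can cross that link back and forth.

Replacing each link by two opposite links gives a network with $d\le2\ell$ and $\kappa=h$. A design that is robust on $\mathcal F$ is also robust on the subspace of symmetric delays. Conversely, $\ell$ unknowns require $\ell$ routes, each access link must lie on $2m+1$ routes, and a route uses at most two access links. So recovering every link delay takes $\Theta(\ell+hm)$ workers.

## 5 Conclusions and future directions

We have determined, up to an absolute constant, the number of workers needed for adversary-resilient tomography on every directed network. The optimum is attained by path-link matrices on which the existing online $\ell_1$ algorithm converges, and random walks come within an additive $O(\kappa\ln\kappa)$ of the same order.

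Three limitations remain. The constant $C$ from our proof is large, and the exact fraction $1/(2\kappa)$ concerns identifiability; for $\ell_1$ decoding we obtain it only up to a constant factor. We do not have a polynomial-time construction of optimal order when both $m$ and $d/\kappa$ are much smaller than $\ln\kappa$. Finally, on networks with cycles our routes may revisit nodes. The corresponding problem for simple paths in such networks is open.

## A Detailed proofs of the lemmas

We first record some properties of the walk of a positive unit flow on an acyclic network. Its law is

$$\mu(p)=\prod_{l\in p}q_l\Big/\prod_{v\in p}q_v.$$

Hence the reversed route is the walk of the reversed flow. Given that $P$ visits $v$, its parts before and after $v$ are independent. Given that $P$ uses $l=(v,w)$, its parts before $v$ and after $w$ are independent, with the same laws as given a visit to $v$ and to $w$, respectively.

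For any function $h$ of the route and any link $l=(v,w)$, put

$$Dh(l):=\mathbb E[h\mid l]-\mathbb E[h\mid v].$$

The $q$-weighted sum of $Dh$ over the links leaving a node is zero. Write $\mathbb E_u$ for expectation over the walk started at $u$. For $z\in\mathbb C^{\mathcal L}$, define the seminorm

$$[z]_u:=\Big(\mathbb E_u\sum_{l\text{ on the walk}}|z_l|^2\Big)^{1/2}.$$

Let $g(p)=a_p^\top x$, and let $H(v)$ be the expected $x$-length of the walk from $v$. Then $Dg(l)=x_l+H(w)-H(v)$, and telescoping gives

$$g(p)=\mathbb Eg+\sum_{l\in p}Dg(l). \tag{6}$$

Given a visit to $v$, write $g=U_v+W_v$, where $W_v$ is the sum of $Dg$ over the links after $v$. The two parts are independent. Since $W_v$ is a sum of martingale differences, it has mean zero and variance $[Dg]_v^2$. For $l=(v,w)$, independence also gives

$$\mathbb E[g^2\mid l]=\mathbb E[g\mid l]^2+\mathrm{Var}\,U_v+\mathrm{Var}\,W_w. \tag{7}$$

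Finally, conditioning on a node is a mixture of conditionings on links. So, with $b=\|g\|_*$,

$$\mathbb E[U_v^2\mid v]\le b^2,\qquad[Dg]_v\le b,\qquad|Dg(l)|\le2b. \tag{8}$$

### A.1 Proof of Lemma 3.1

The leverage bound is an approximate form of the theorem of Kiefer and Wolfowitz [1960], obtained here for a walk that also keeps every link frequent. Sampling over the paths of a graph has been used for estimation and for bandit problems by, e.g., Hallak and Mannor [2012] and Maiti et al. [2025].

Each update keeps $q$ a unit flow with $q\ge q^0/2$. Hence $q_l\ge1/(2\kappa)$ throughout. Regard $q_v$ as the sum of $q_l$ over the links leaving $v$, and let

$$\Psi(q):=\sum_l\ln q_l-\sum_{v\ne t}\ln q_v.$$

Then $\Psi\le0$ on positive unit flows, and $\Psi(q^0)\ge-|\mathcal L|\ln\kappa$. The gradient of $\Psi$ is $\omega\ge0$, and $\omega^\top q=|\mathcal L|-(|\mathcal V|-1)=d-1$.

An update moves $q$ in the direction $u=(q^0+a_p)/2-q$, for which

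$$\omega^\top u\ge\tfrac12(3d-1)-(d-1)\ge1.$$

The second derivative of $\Psi$ along this segment is at least $-\sum_lu_l^2/q_l^2\ge-4\kappa^2|\mathcal L|=-1/\tau$. So each update raises $\Psi$ by at least $\tau/2$, which gives the stated bound on the number of updates.

Now let $f\in\mathcal F$, and put $\rho_v^2:=\sum_{l\text{ leaving }v}q_l\,Df(l)^2$. By (6), $\|f\|_2^2=(\mathbb Ef)^2+\sum_v\rho_v^2$. For a link $l$ leaving $v$,

$$Df(l)=\sum_{l'\text{ leaving }v}q_{l'}\,Df(l')\Big(\frac{\mathbb 1\{l'=l\}}{q_l}-\frac1{q_v}\Big).$$

The Cauchy–Schwarz inequality gives $|Df(l)|\le\rho_v\sqrt{\omega_l}$. A route visits each node at most once, so (6) and a second application of Cauchy–Schwarz give

$$f(p)^2\le\Big(1+\sum_{l\in p}\omega_l\Big)\|f\|_2^2\le3d\,\|f\|_2^2.\qquad\square$$

### A.2 Proof of Lemma 3.2

Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal F$. We write $g$ as the projection of a bounded function by truncating it and iterating on the error. This scheme is familiar from proofs of Khintchine inequalities; see Haagerup and Musat [2007]. The difficulty here is to control the projected error given every link. Truncating with the sine makes this possible, because $e^{\mathrm ig}$ factorizes at each node.

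**Lemma A.1.** *If $g\in\mathcal F$ and $b:=\|g\|_*\le1/2$, then $\|g-\Pi\sin g\|_*\le5b^2$.*

*Proof.* Let $z=Dg$, and define

$$\phi(v):=\mathbb E[e^{\mathrm iU_v}\mid v],\qquad\psi(v):=\mathbb E[e^{\mathrm iW_v}\mid v],\qquad\zeta_l:=\psi(w)-\psi(v)\quad\text{for } l=(v,w).$$

Both $\phi$ and $\psi$ have modulus at most 1, and $\psi(t)=1$. We repeatedly use $|e^{\mathrm iy}-1-\mathrm iy|\le y^2/2$. By (8), $|\phi(v)-1|\le b$ and $|\psi(v)-1|\le b^2/2$.

We first show that $[\zeta]_u\le b^2$ for every node $u$. Let $l=(v,w)$ be the first link of the walk from $v\neq t$. Since $\psi(v)=\mathbb E_v[e^{\mathrm iz_l}\psi(w)]$ and $\mathbb E_vz_l=0$,

$$\mathbb E_v\zeta_l=-\mathbb E_v\big[(e^{\mathrm iz_l}-1-\mathrm iz_l)\psi(w)\big]-\mathrm i\,\mathbb E_v[z_l\zeta_l].$$

Therefore

$$|\mathbb E_v\zeta_l|\le\mathbb E_v\big[z_l^2/2+|z_l||\zeta_l|\big]. \tag{9}$$

Now sum the identity

$$|\psi(w)-1|^2-|\psi(v)-1|^2=|\zeta_l|^2+2\,\mathrm{Re}\big(\overline{(\psi(v)-1)}\,\zeta_l\big)$$

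along the walk from $u$, and take expectations. The left side telescopes to $-|\psi(u)-1|^2\le0$. By the Markov property, (9), and Cauchy–Schwarz,

$$[\zeta]_u^2\le b^2\Big(\tfrac12[z]_u^2+[z]_u[\zeta]_u\Big)\le\tfrac12b^4+b^3[\zeta]_u.$$

Since $b\le1/2$, this forces $[\zeta]_u\le b^2$.

Next, by conditional independence, $D(e^{\mathrm ig})(l)=\phi(v)\big(e^{\mathrm iz_l}\psi(w)-\psi(v)\big)$. Hence

$$D(e^{\mathrm ig})(l)-\mathrm iz_l=\phi(v)\Big[(e^{\mathrm iz_l}-1-\mathrm iz_l)\psi(w)+\mathrm iz_l(\psi(w)-1)+\zeta_l\Big]+\mathrm iz_l(\phi(v)-1).$$

As $|z_l|\le2b$, the modulus of the right side is at most $\frac94b|z_l|+|\zeta_l|$. Taking imaginary parts, we obtain

$$[D(\sin g-g)]_u\le\tfrac{13}4b^2\qquad\text{for every node } u. \tag{10}$$

Let $r=g-\Pi\sin g\in\mathcal F$. The indicator of each link belongs to $\mathcal F$, so $\mathbb E[r\mid l]=\mathbb E[g-\sin g\mid l]$ for every $l$. It follows that $|\mathbb E[r\mid l]|\le b^2/2$ and $Dr=D(g-\sin g)$.

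By (10), the part of $r$ accumulated after any node has variance at most $(13b^2/4)^2$. Reversing the network changes none of $\mathcal F$, $\Pi$, and $\|\cdot\|_*$. The same bound therefore holds for the part of $r$ accumulated before any node. Applying (7) to $r$ gives

$$\|r\|_*^2\le\Big(\frac14+2\cdot\frac{169}{16}\Big)b^4\le25b^4.\qquad\square$$

*Proof of Lemma 3.2.* Set $g_0=g$. Given $g_j$, define

$$\beta_j=\|g_j\|_*,\qquad h_j=10\beta_j\sin\frac{g_j}{10\beta_j},\qquad g_{j+1}=g_j-\Pi h_j,$$

with $h_j=0$ if $\beta_j=0$. Lemma A.1 with $b=1/10$ gives $\beta_{j+1}\le\beta_j/2$. So $h:=\sum_jh_j$ satisfies $\Pi h=g$ and $\sup|h|\le20\|g\|_*$. For $f\in\mathcal F$, we conclude that $|\mathbb E[fg]|=|\mathbb E[fh]|\le20\|f\|_1\|g\|_*$. □

### A.3 Proof of Lemma 3.3

We first need an exponential moment bound of John–Nirenberg type.

**Lemma A.2.** *If $g\in\mathcal F$ and $\|g\|_*\le1/4$, then $\mathbb E\cosh g\le1+5\|g\|_2^2$.*

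*Proof.* Let $z=Dg$ and $\sigma_v=[z]_v\le1/4$. We show by backward induction on $v$ that $(\mathbb E_ve^{W_v})^2\le1+8\sigma_v^2$. This is clear for $v=t$.

Let $l=(v,w)$ be the first link of the walk from $v$. Since $|2z_l|\le1$ and $\mathbb E_vz_l=0$, we have $\mathbb E_ve^{2z_l}\le1+4\mathbb E_vz_l^2$. By the Markov property, Cauchy–Schwarz, and the induction hypothesis,

$$(\mathbb E_ve^{W_v})^2\le(1+4\mathbb E_vz_l^2)(1+8\mathbb E_v\sigma_w^2)\le1+8\,\mathbb E_v[z_l^2+\sigma_w^2]=1+8\sigma_v^2.$$

Applying this to $\pm g$ at $v=s$ gives $\mathbb Ee^{\pm(g-\mathbb Eg)}\le1+4\,\mathrm{Var}\,g$. Since $|\mathbb Eg|\le1/4$,

$$\mathbb E\cosh g\le\big(1+(\mathbb Eg)^2\big)(1+4\,\mathrm{Var}\,g)\le1+5\|g\|_2^2.\qquad\square$$

*Proof of Lemma 3.3.* We use the Gaussian perturbation method of Catoni and Giulini [2017] and Zhivotovskiy [2024]. Regard $\mathcal F$ as a Euclidean space with the inner product of $L^2(\mu)$.

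Fix a link $l$. Let $Q$ be the positive semidefinite operator on $\mathcal F$ with $\|Qg\|_2^2=\mathbb E[g^2\mid l]$. By Lemma 3.1,

$$\|Q\|^2\le2\kappa,\qquad\mathrm{tr}\,Q^2=\mathbb E\Big[\sum_j\varphi_j^2\,\Big|\,l\Big]\le3d.$$

Hence $V:=Qk_P$ satisfies $\|V\|_2^2\le6\kappa d$ and $\mathbb E\|V\|_2^2=\mathrm{tr}\,Q^2\le3d$. Also $\langle V,u\rangle=(Qu)(P)$ for $u\in\mathcal F$.

Put $\lambda=\eta/(2\kappa)$, $\nu=\eta\lambda/(3d)$, and $\Lambda(\theta)=\mathbb E\cosh\langle V,\theta\rangle-1$. For each $\theta\in\mathcal F$, independence gives

$$\mathbb E\exp\big(\langle QR,\theta\rangle-N\Lambda(\theta)\big)\le1.$$

Let $\pi=\mathcal N(0,\nu I)$. By Markov's inequality, with probability at least $1-e^{-y}$,

$$\int\exp\big(\langle QR,\theta\rangle-N\Lambda(\theta)\big)\,d\pi(\theta)\le e^y.$$

For a unit vector $u$, the measure $\pi_u=\mathcal N(\lambda u,\nu I)$ has relative entropy $\lambda^2/(2\nu)=3d\lambda/(2\eta)$ with respect to $\pi$. On the above event, a change of measure and Jensen's inequality give, for all unit vectors $u$ at once,

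$$\lambda\langle QR,u\rangle\le N\int\Lambda\,d\pi_u+\frac{3d\lambda}{2\eta}+y. \tag{11}$$

To bound the integral, note that $\|\lambda Qu\|_2^2\le\eta\lambda$ and $\|\lambda Qu\|_*\le2\kappa\lambda\le1/4$. So Lemma A.2 applies to $\lambda Qu$. Moreover, $\nu\|V\|_2^2\le\eta^2\le1/16$, so $e^{\nu\|V\|_2^2/2}\le1+\nu\|V\|_2^2\le17/16$. Therefore

$$\int\Lambda\,d\pi_u=\mathbb E\Big[\cosh(\lambda\langle V,u\rangle)\,e^{\nu\|V\|_2^2/2}\Big]-1\le\frac{17}{16}\cdot5\eta\lambda+3d\nu\le7\eta\lambda.$$

Substitute this in (11), divide by $\lambda$, and maximize over $u$. This gives

$$\big(\mathbb E_\mu[R^2\mid l]\big)^{1/2}=\|QR\|_2\le7\eta N+\frac{2d+2\kappa y}{\eta}.$$

It remains to take a union bound over links. Two links that meet at a node of in-degree and out-degree one define the same conditioning. Suppressing all such nodes leaves $d$ unchanged. Afterwards $2|\mathcal L|\ge3(|\mathcal V|-2)$, which means $|\mathcal L|\le3d$. So there are at most $3d$ distinct conditionings. □

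## B Networks with cycles

We replace each strongly connected component by a series of optional loops. Cai et al. [2013] also use loops to realize prescribed measurements.

**Construction.** In each strongly connected component $K$, choose a root $r_K$. Choose closed walks $c_{K,1},c_{K,2},\dots$ at $r_K$ whose count vectors form a basis for the span of all closed walks at $r_K$. This takes polynomial time. Indeed, fix paths from the root to each node and back. The resulting round trips through each node and through each link span the required space.

Form an acyclic network $G_0$ by contracting each component to a node. If the component contains a link, split that node into an entry and an exit, joined by one *inner* link. Label each link $(v,w)$ from $K$ to another component $K'$ with a fixed walk $r_K\to v\to w\to r_{K'}$.

Form $G'$ from $G_0$ by replacing the inner link of $K$ with a series of pairs of parallel links, one pair for each $c_{K,j}$. Label one link of the pair with $c_{K,j}$ and the other with the empty walk. Concatenating labels maps routes of $G'$ to routes of $G$. This induces a linear pullback map $\mathcal F(G)\to\mathcal F(G')$.

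**Proposition B.1.** *The pullback is a bijection. Moreover, $\kappa(G_0)\le\kappa(G)$ and $\kappa(G')\le2\kappa(G)$.*

*Proof.* Suppose $f(p)=a_p^\top x$ vanishes on all images of routes of $G'$. Comparing two images that differ in one loop shows that every $c_{K,j}$, and so every closed walk at a root, has $x$-length zero. Hence two walks inside a component with the same endpoints have the same $x$-length. Any route of $G$ uses the same links between components as some image route, so $f=0$. The pullback is therefore injective.

For surjectivity, it suffices to obtain the indicator of each link of $G'$.

- For a link between components, pull back its indicator in $G$.
- For the link labeled $c_{K,j}$, choose $x$ supported inside $K$ that gives length 1 to $c_{K,j}$ and length 0 to the other basis walks. Its pullback is the required indicator plus a combination of indicators of links between components.
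- For the parallel link with the empty label, subtract the indicator just obtained from the sum of the indicators of the links entering $K$.

Finally, a route cover of $G$ projects to a route cover of $G_0$. Two copies of the latter, one taking every loop and one taking none, cover $G'$. □

Thus $G'$ has the same rank as $G$ and at most twice its width, and (2) transfers from $G'$ to $G$. So does the leverage bound of Lemma 3.1, for routes in the support of $\mu$. After increasing $C$, this proves parts 1 and 2 of Theorem 2.1, and Corollary 2.3, for all networks.

For part 3, fix an integer $J\ge2$. Draw a $q^0$-walk in $G_0$ and follow its labels. In each component $K$ that it visits, traverse each $c_{K,j}$ an independent uniform number of times from $\{0,\dots,J-1\}$. Let $f(p)=a_p^\top x$ be nonzero.

- Suppose some $c_{K,j}$ has nonzero $x$-length. The walk visits $K$ with probability at least $1/\kappa$. Given all other choices, at most one multiplicity of $c_{K,j}$ makes $f$ vanish.
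- Otherwise, $f$ does not depend on the multiplicities and pulls back to a nonzero element of $\mathcal F(G_0)$. Then (5) applies.

In both cases, $f\ne0$ with probability at least $(1-1/J)/\kappa$. This law has finite support and rational probabilities, so the repetition argument of Section 3 gives

$$\limsup_{m\to\infty}\frac{N_0(m)}m\le\frac{2\kappa}{1-1/J}.$$

Letting $J\to\infty$ and using the lower bound $N_0(m)\ge(2m+1)\kappa$ completes the proof of Theorem 2.1. □
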